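# Tight Duality Gaps for Manufacturing Planning over Alternative Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Golbasi solve a multi-item, multi-facility lot-sizing model without setup times by Lagrangean decomposition. They report small duality gaps that grow with the setup cost and with the number of facilities. We determine the worst-case additive gap of this decomposition up to constant factors. Suppose there are $m$ facilities, $T\ge2$ periods and any number of items, and that no setup costs more than $K$. Production costs, demands and capacities may vary over time. If holding costs may also vary, the worst gap is $\Theta(KmT\min\{m,T\})$. If holding costs are time-invariant, it is $\Theta(KmT\min\{m,\log^2T\})$. The lower bounds hold with exact subproblem solutions and optimal multipliers, so no improvement of the search procedure can remove them.

## 1. Introduction

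A manufacturer that can make a product at several facilities must decide both where and when to make it. Wu and Golbasi (1998) divide this decision between product managers, who pay for setups, and a production manager, who allocates capacity. Lagrangean multipliers reconcile the two. In their tests the average duality gap is 0.169% with one facility, 1.099% with five and 2.334% with ten. It also rises with the setup cost. We ask how much of such a gap can be inherent in the decomposition, and how it depends on the number of facilities.

Later work showed that the product subproblem is itself NP-complete for general costs, so the shortest path algorithm of the original report is exact only in special cases (Wu and Golbasi 2004; see also Cunha et al. 2020). We set this difficulty aside and assume that all subproblems are solved exactly.

The standard guarantee for bounds of this kind goes back to Manne (1958) and was developed by Bitran and Matsuo (1986). It is a case of the Shapley–Folkman estimate for separable programs (cf. Aubin and Ekeland 1976, Udell and Boyd 2016, Bi and Tang 2016, Dey and Xu 2026). In our setting, a basic solution of the master program has at most $mT$ more plans than items, and each extreme plan has at most $T$ setups. This gives a gap of $O(KmT^2)$. We know of no published lower bound that exceeds a constant number of setups per capacity constraint. We add three results to this literature:

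1. With time-invariant holding costs, we construct instances in which each of the $mT$ capacity constraints costs, on average, $\Omega(\min\{m,\log^2T\})$ setups. This is the main construction.
2. With time-varying holding costs, we construct instances in which this figure is $\Omega(\min\{m,T\})$.
3. We prove matching upper bounds. All the results remain tight when the $m$ inside the minimum is replaced by the number of distinct holding-cost sequences that an item faces.

Our methods draw on several sources. Cutting a horizon at the price of a few setups appears in Bitran et al. (1984). Building a continuous approximate selection one simplex at a time is classical (cf. Mas-Colell 1974). The combination of the minimax and ε-net theorems follows Alon et al. (2006). The main construction couples lots across many time scales, in the manner of Dyson's (1969) hierarchical ferromagnet. It selects capacities by the volume argument behind the determinant bound of Lovász et al. (1986).

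## 2. A Multi-Facility Production Model

### 2.1 Plans and the Duality Gap

We use problem (P′) of Wu and Golbasi (1998), with zero initial and final inventory as in their tests. Periods are numbered $0,\dots,T-1$. Item $i$ has demands $D^i_t$ and a nonempty set of eligible facilities. At facility $j$ it has production costs $c^i_{jt}$, holding costs $h^i_{jt}$, setup cost $K^i_j$ and capacity consumption rates $\beta^i_{jt}$. Facility $j$ has production capacity $u_{jt}$. All data are nonnegative, and $K=\max K^i_j>0$. We omit $i$ when discussing one item.

A *lot* is a pair $\ell=(j,s)$ of an eligible facility and a period. Its unit cost of serving period $t$ is

$$a_\ell(t)=c_{js}+\sum_{\tau=s}^{t-1}h_{j\tau}\quad(t\ge s),\qquad a_\ell(t)=\infty\quad(t<s).$$

A *plan* $z$ divides every demand among the lots available for it. The plans form a polytope. Let $S(z)$ be the set of lots used, and let $K(S)$ be the total setup cost of a set $S$. The cost of a plan is

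$$F(z)=\operatorname{var}(z)+K(S(z)),$$

where the variable cost $\operatorname{var}(z)$ is linear. Thus $F$ is lower semicontinuous. For a joint plan of all items, let $x(z)\in\mathbb R^{mT}$ be the capacity consumed. The optimal cost is $\mathrm{OPT}=\min\{F(z):x(z)\le u\}$.

Let LB be the best bound obtainable from the decomposition. Guignard and Kim (1987) show that this is the minimum of the objective over the intersection of the convex hulls of the subproblems. Here this means

$$\mathrm{LB}=\min\{\mathbb E\,F(z):\ z\text{ is a random joint plan with }\mathbb E\,x(z)\le u\}.\tag{1}$$

In particular, for all capacity prices $\pi\ge0$,

$$\min_z\,[F(z)+\pi\cdot(x(z)-u)]\le \mathrm{LB}.\tag{2}$$

Consider feasible instances in which, for each item, at most $p$ of the sequences $(h_{jt})_t$ are distinct. The choice $p=m$ imposes no restriction. Let $G_{\rm var}(m,p,T)$ be the supremum of $(\mathrm{OPT}-\mathrm{LB})/K$ over these instances. Let $G_{\rm inv}(m,p,T)$ be the supremum over those whose holding costs do not depend on $t$. Throughout, $1\le p\le m$, $T\ge2$, logarithms have base 2, and implied constants are absolute.

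### 2.2 Model Analysis

We first measure how many extra lots are needed to splice two plans of one item. For a set $W$ of lots, put

$$B_t(W)=\{\ell:\ a_\ell(t)<\min_{\ell'\in W}a_{\ell'}(t)\},\qquad \min\emptyset=\infty .$$

Say that $W$ *separates* a set $L$ of lots on a set $X$ of periods if, for each $t\in X$, the set $B_t(W)$ is contained in $L$ or disjoint from $L$. An item has *width* at most $w$ if its lots can be ordered so that every initial segment is separated, on all periods, by some set of at most $w$ lots.

**Theorem 1.** *If every item has width at most $w$ for every choice of production costs, then $\mathrm{OPT}-\mathrm{LB}\le(3w+1)mTK$.*

*Proof:* Put $\Delta=(3w+1)K$.

*Step 1: contracting the plans of one item.* Let $z^\circ$ minimize $F$, ignoring capacity. We construct a continuous homotopy from the identity map on plans to the constant map $z^\circ$. Along the path that starts at $z$, the cost will never exceed $F(z)+\Delta$.

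Take an initial segment $L$ with separator $W$, and define a plan $\Phi(z)$ as follows. In period $t$, copy $z^\circ$ if $B_t(W)\subseteq L$, and copy $z$ otherwise. Then move all deliveries from lots outside $B_t(W)$ to a fixed lot of $W$ that is cheapest at $t$. This move does not increase the variable cost, and $\Phi$ is affine. Define $\Psi(z)$ in the same way with $z$ and $z^\circ$ interchanged.

The plans $\Phi(z)$ and $\Psi(z)$ use only lots in

$$O=(S(z^\circ)\cap L)\cup(S(z)\setminus L)\cup W,\qquad O'=(S(z)\cap L)\cup(S(z^\circ)\setminus L)\cup W,$$

respectively. Hence

$$\operatorname{var}(\Phi(z))+K(O)+\operatorname{var}(\Psi(z))+K(O')\le F(z)+F(z^\circ)+2wK.$$

The last two terms on the left sum to at least $F(z^\circ)$, so

$$\operatorname{var}(\Phi(z))+K(O)\le F(z)+2wK.\tag{3}$$

For the empty and the full initial segment choose $W=\emptyset$. Then $\Phi(z)$ is $z$ and $z^\circ$, respectively. Interpolate linearly between the maps for consecutive initial segments. The union of their two sets $O$ exceeds either set by at most $w+1$ lots, and the variable cost is largest at an endpoint. By (3), the cost stays at most $F(z)+\Delta$.

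Contracting the items one after another gives the same conclusion for joint plans. It also applies to $F^\pi(z)=F(z)+\pi\cdot x(z)$, since prices change only the production costs.

*Step 2: a continuous response to prices.* Fix $\Pi,\varepsilon>0$. Triangulate $[0,\Pi]^{mT}$ so finely that, for every $z$, the excess $F^\pi(z)-\min F^\pi$ varies by at most $\varepsilon$ on each simplex. We define a continuous map $f$ from prices to plans such that, on simplices of dimension $d$, the excess of $f(\pi)$ at $\pi$ is at most $d(\Delta+2\varepsilon)$.

At each vertex choose a minimizer. Given $f$ on the boundary of a simplex, extend it along the segments to the barycenter, using the homotopy of Step 1 for the price at the barycenter. Changing the price costs at most $\varepsilon$, the homotopy costs at most $\Delta$, and changing the price again costs at most $\varepsilon$. This completes the induction.

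*Step 3: a fixed point.* By Brouwer's theorem, some $\pi$ is the projection of $\pi+x(f(\pi))-u$ onto $[0,\Pi]^{mT}$. Put $z=f(\pi)$. Then $\pi$ maximizes $\pi'\cdot(x(z)-u)$ over this box, and (2) gives

$$F(z)+\Pi\,\|(x(z)-u)^+\|_1\le \mathrm{LB}+mT(\Delta+2\varepsilon).$$

Let $\Pi\to\infty$ and $\varepsilon\to0$. Any limit point of these plans is feasible. By lower semicontinuity it costs at most $\mathrm{LB}+mT\Delta$. □

**Theorem 2.** *Every item has width at most $\min\{p,T\}$. If its holding costs are time-invariant, its width is also $O(\log^2T)$.*

*Proof:* If $W$ contains a cheapest lot for every period, all the sets $B_t(W)$ are empty. This gives the bound $T$.

Next order the lots by period, and let $L$ be an initial segment whose last lot has period $\tau$. For each holding-cost sequence occurring in $L$, put in $W$ a lot of $L$ with that sequence that is cheapest at $\tau$. For $t<\tau$ all available lots belong to $L$. For $t\ge\tau$ no lot of $L$ belongs to $B_t(W)$. This gives the bound $p$.

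Now let holding costs be time-invariant, so that $a_\ell$ is affine where it is finite. Given $W$, a *link* between two sets $P,P'$ of periods is a triple $(\ell,t,t')$ with $t\in P$, $t'\in P'$ and $\ell\in B_t(W)\cap B_{t'}(W)$. A lot $\ell'$ *removes* this link if $a_{\ell'}\le a_\ell$ at $t$ or at $t'$. Enlarging $W$ never creates a link.

*Claim.* If $P_1,P_2,P_3,P_4$ are disjoint sets of periods in cyclic order, then adding $O(1)$ lots to $W$ removes either all links between $P_1$ and $P_3$ or all links between $P_2$ and $P_4$.

To prove the claim, we may assume that both kinds of link exist. Given one link of each kind, the lot of one removes the other. Otherwise the strictly cheaper of the two lots would alternate over four successive endpoints. Both lots would be available from the second endpoint on, and their affine difference would change sign twice.

By the minimax theorem, there is therefore a distribution on lots that removes each link of one of the two kinds with probability at least $1/2$. Represent a lot by its period, intercept and slope in $\mathbb R^3$. The lots that remove a given link form a union of two intersections of two half-spaces, so these sets have bounded VC-dimension. For such a set system and any distribution, there are $O(1)$ points that meet every set of probability at least $1/2$ (Haussler and Welzl 1987). This proves the claim.

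Let $X$ be a set of at least four periods, arranged cyclically. Divide it into four nearly equal arcs and apply the claim. We obtain two opposite arcs $P,P'$ with no link between them, and two undecided arcs.

Halve an undecided arc into $I$, adjacent to $P$, and $I'$, adjacent to $P'$. The claim removes all links between $P$ and $I'$, or all links between $I$ and $P'$. Accordingly, add $I'$ to $P'$ or add $I$ to $P$, and repeat. When an undecided arc is a single period, add a cheapest lot for that period to $W$ and assign the period to either side. We end with a set $W_0$ of $O(\log|X|)$ lots and a partition $X=P\cup P'$ without links. Each part has at most $6|X|/7$ periods.

Recursively find orders of all the lots for $P$ and for $P'$. Let $Q=\bigcup_{t\in P}B_t(W_0)$. List $Q$ first, in the order for $P$, and then the other lots, in the order for $P'$. Each initial segment is separated on $X$ by $W_0$ together with one separator from one of the two recursive calls. The recursion has depth $O(\log T)$, and at most three periods need at most three lots. □

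## 3. Construction Methodology

In each construction an item has two natural plans. A random choice between them meets the capacities in expectation, so (1) bounds LB from above. We then show that every feasible plan must combine the two at a substantial cost. Throughout, $\beta^i_{jt}=1$. Any capacity that is not specified is large enough to be nonbinding.

### 3.1 Time-Varying Holding Costs

**Theorem 3.** *We have $G_{\rm var}\ge G_{\rm inv}\ge m\lfloor T/2\rfloor$, and $G_{\rm var}(m,p,T)=\Omega(mT\min\{p,T\})$.*

*Proof:* For the first bound, take unit capacities, unit setup costs and zero variable costs. Form $\lfloor T/2\rfloor$ disjoint pairs of consecutive periods. For each facility and each pair, create an item that is eligible only at that facility and has demand 2 in the second period. Every item needs two setups. A fair random choice between its two periods meets the capacities in expectation with one setup.

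For the second bound put $k=\lfloor\min\{p,T\}/8\rfloor$. By the first bound we may assume $k\ge2$. Marcus et al. (2018) prove that there is a 3-regular bipartite multigraph, with sides $V_1,V_2$ of size $k$, whose second eigenvalue is at most $2\sqrt2$. By the standard spectral bound, at least $\min\{|Y|,2k-|Y|\}/12$ edges leave any vertex set $Y$.

Give each vertex a facility, with setup cost 3 on $V_1$ and 4 on $V_2$. The other $m-2k\ge m/2$ facilities are *spare*. They have setup cost zero and capacity $k/2$ in every period.

Each item has unit demands in the last $4k$ periods, one for each edge and one for each vertex of $V_2$. An edge period *suits* the two ends of the edge. A vertex period suits that vertex and all spare facilities. Put $e_j(t)=0$ if $t$ suits $j$, and $e_j(t)=1$ otherwise. Set

$$c_{js}=2s+2e_j(s),\qquad h_{jt}=2+2e_j(t+1)-2e_j(t).$$

Then $a_{(j,s)}(t)=2t+2e_j(t)$, and there are at most $2k+1\le p$ holding-cost sequences. We ignore the common term $2t$.

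Create one item for each spare lot in the first $\lfloor T/2\rfloor$ periods. For that item, raise the production cost of all other spare lots by 2. The item can use $V_1$ and $k$ units of its own spare lot, at cost $3k$. It can also use $V_2$ alone, at cost $4k$. A fair choice shows that LB is at most $7k/2$ per item.

In a feasible plan, suppose an item opens $b_1$ facilities of $V_1$ and $b_2$ of $V_2$. Let $E_0$ and $E_2$ count the edges with zero and with two open ends. Then $3(b_1+b_2)=3k+E_2-E_0$. The item's own spare lot supplies at most $k/2$ units, so its cost is at least

$$3b_1+4b_2+2E_0+2(k/2-b_2)^+=7k/2+E_0+E_2+|b_2-k/2|.$$

Let $Y$ consist of the closed vertices of $V_1$ and the open vertices of $V_2$. Exactly $E_0+E_2$ edges leave $Y$, and $\min\{|Y|,2k-|Y|\}\ge k/2-|b_2-k/2|$. So each item costs at least $7k/2+k/24$. There are $\Omega(mT)$ items, and $K=4$. □

### 3.2 An Item with Time-Invariant Holding Costs

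Theorem 2 shows that time-invariant holding costs cannot support the same use of an expander. Instead we build an item that carries a binary tree of depth $k$. Switching between its two plans across an edge of the tree will cost about $k$ setups. The capacities will then force about $k$ switches per constraint.

Fix an integer $k\ge64$, and put

$$n=2^k,\qquad N=k(k+1),\qquad C=2^{15},\qquad L_q=8C^q\quad(0\le q\le k).$$

For an integer $M\ge6nN(N+1)$, put

$$Z=2ML_k,\qquad \Lambda=6(N+1)Z,\qquad T_0=n\Lambda .$$

Divide $[0,T_0)$ into $n$ *segments* of length $\Lambda$, numbered $\lambda=0,\dots,n-1$. Repeated halving of $[0,T_0)$ gives the *dyadic intervals*, of depths $0,\dots,k$. Those of depth $k$ are the segments.

Let $H$ be the Sylvester–Hadamard matrix $H_{\lambda i}=(-1)^{\langle\lambda,i\rangle}$, where $0\le\lambda,i<n$ and the inner product is taken on binary digits. Put $A_{\lambda i}=4+H_{\lambda i}\in\{3,5\}$.

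An item is specified by an index $i$, a *sensor facility* $j$, and an odd number $\nu$ with $0<\nu<\Lambda/8$.

**Lots.** We describe a lot by its *saving* $g_\ell(t)=3-a_\ell(t)$. There are four kinds of designated lots. Those of the first three kinds have a *type*, 0 or 1.

1. *Relay lots.* For $0\le q\le k$ and $0\le b<T_0/L_q$, the relay lot $(q,b)$ has level $q$, type $b\bmod2$ and *block* $[bL_q,(b+1)L_q)$. It is made in the first period of its block, and
$$g(t)=12^{-q}\Bigl(\frac32-\frac{t-bL_q}{L_q}\Bigr).$$
If $q\ge1$, its *children* are the $C$ lots of level $q-1$ whose blocks lie in its block.

2. *Tree lots.* For a dyadic interval $I$ of depth $d$ and $1\le\kappa\le k$, the tree lot $(I,\kappa)$ has type 0 and rank $\rho=dk+\kappa$. Its *span* $[s,e)$ is $I$ with $3\rho Z$ periods removed from each end. It is made in period $s$. Any two spans are nested or disjoint, and exactly $\rho$ spans contain $[s,e)$, counting itself. Its saving is
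$$g(t)=\eta\sum_{\text{spans }[s',e')\supseteq[s,e)}(e'-t),\qquad \eta=\frac{12^{-k}}{8NT_0}.$$
Its left and right *zones* are $[s+Z,s+2Z)$ and $[e-2Z,e-Z)$. At each period of a zone, $[s,e)$ is the innermost span containing that period. In particular, all zones are disjoint.

3. *Sensor lots.* In each segment take level-0 block number $\nu$, counting from zero. A sensor lot of type 0 is made at facility $j$ in the last period of that block. In that period it saves as much as the relay lot of the block. Its holding cost is 3.

4. *Floor lots.* Each demand period $t$ has a floor lot, with setup cost zero and holding cost 3. Its saving at $t$ is a number $f_t\in[0,3/2]$ specified below.

All these savings are affine in $t$, as time-invariant holding costs require. Every other lot has production cost 4. Call a delivery *irregular* if it comes from an undesignated lot, or from a sensor or floor lot made in an earlier period. Its saving is at most $-1$.

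**Edges.** We join lots of opposite types by the following weighted edges $(v,y)$. The second end $y$ is always a relay lot.

| Edge | First end $v$ | Second end $y$ | Weight | Margin $\mu$ |
|---|---|---|---|---|
| vertical | relay lot of level $q\ge1$ | a child of the opposite type | $1$ | $12^{-q}/8$ |
| horizontal | $(q,b-1)$ | $(q,b)$ | $1$ | $12^{-q}/8$ |
| tree | tree lot | a level-$k$ lot of type 1 in a zone of $v$ | $1/M$ | $12^{-k}/(8M)$ |
| sensor | sensor lot of segment $\lambda$ | the level-0 lot of its block | $1$ | $1/A_{\lambda i}$ |

Each zone receives exactly $M$ tree edges.

**Demands.** Let $(v,y)$ be an edge, with $y$ of level $q$. A *column* for this edge is a sequence $y=y_q,y_{q-1},\dots,y_0$. Each $y_{r-1}$ must be a child of $y_r$ of the same type, lying in the last quarter of the block of $y_r$. There is one exception: for a horizontal edge, the first step uses the first quarter. The edge has $(C/8)^q$ columns.

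Each column has a *test period* $t$ in the block of $y_0$. Its offset in that block is 0 for a horizontal edge of level 0, 7 for a sensor edge, and 5 otherwise. Let $\omega$ be $(8/C)^q$ times the weight of the edge, and set

$$D_t=\omega/\mu,\qquad f_t=g_v(t)-\mu .$$

Different tests have different periods. This needs checking only for offset 5. Starting at $y_0$, pass to the parent as long as the current lot has its parent's type and lies in its last quarter. The ascent ends at a change of type, at a first-quarter child of the same type, or at level $k$. These cases identify a unique vertical, horizontal or tree edge, respectively.

**Lemma 1.** *In a test period, $f_t\ge0$ and $g_v(t)\le g_{y_q}(t)\le\dots\le g_{y_0}(t)$. Every other lot saves at most $f_t$.*

*Proof:* In its own block, a relay lot of level $r$ saves between $\frac12 12^{-r}$ and $\frac32 12^{-r}$. Its predecessor on that level saves exactly $12^{-r}$ less. So all earlier lots of that level save at most zero in the second half of the block. In the first quarter, the predecessor saves at least $\frac14 12^{-r}$. No tree lot ever saves more than $\eta NT_0=12^{-k}/8$. These facts give the stated chain of inequalities. We check the other assertions in three cases.

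Suppose $v$ is a relay lot of level $r$. Then $f_t\ge12^{-r}/8$, which bounds the savings of all tree lots and all higher levels. Earlier lots of level $r$ save at most $g_v(t)-12^{-r}$. Later lots of level $r$, other than $y$, are not yet available. At each lower level, $t$ lies in the second half of the block of a column lot, so the other lots save at most zero.

Suppose $v$ is a sensor lot. Then $f_t\ge\frac12-\frac13>\frac18$. All tree lots, and all relay lots other than $y$, save at most $\frac18$.

Suppose $v$ is a tree lot. Relay lots outside the column save at most zero. The period $t$ is at distance at least $Z$ from every endpoint of a span, and $\eta Z\ge\mu$ by the choice of $M$. Hence $f_t\ge0$. Let $v'$ be another available tree lot, and cancel the common terms in $g_v(t)-g_{v'}(t)$. The spans that remain in the sum for $v$ contain $t$. Those that remain in the sum for $v'$ have already ended. Each remaining span contributes at least $\eta Z$ to the difference, and at least one remains. □

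In a test period put $\gamma_r=(g_{y_r}(t)-f_t)/\mu$, so that $1\le\gamma_q\le\dots\le\gamma_0$. If the second end of an edge has level $q$, its weight divided by its margin is at most $8\cdot12^{q+1}$. Therefore

$$\omega\gamma_r\le144\cdot12^{q-r}(8/C)^q.\tag{4}$$

**Setup costs.** For a relay, tree or sensor lot $v$, let $\alpha_v$ be half the total weight of the edges with first end $v$. Its setup cost is $\alpha_v$, except that relay lots of level 0 have setup cost $C$. Thus $K=C$.

For each level-0 lot $y$, put

$$s_y=\alpha_y+\sum_{\text{tests with }y_0=y}\omega\,(\gamma_0-\tfrac12).$$

There are at most three such tests, so $s_y<C$ by (4). At offset 6 of the block of $y$, place a *balancing demand* $8(C-s_y)$ with $f_t=5/8$. In that period $y$ saves $3/4$, and no other lot saves more than the floor. There are no other demands.

Let $O$ be a set of relay, tree and sensor lots, which we call *open*. Let $F(O)$ be their setup cost plus the cost of serving each demand from the cheapest open or floor lot. An edge is *faulty* if its ends are both open or both closed. Let $E(O)$ be the total weight of the faulty edges.

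**Lemma 2.** *There is a number $F_0$ such that $F(O)\ge F_0+E(O)/4$ for every $O$. If $O$ consists of all the lots of one type, then $F(O)=F_0$.*

*Proof:* Consider a test. Let $o_v$ and $o_r$ indicate whether $v$ and $y_r$ are open. By Lemma 1, the gain over using the floor is $\omega\max\{o_v,\gamma_0o_0,\dots,\gamma_qo_q\}$. We claim that

$$\max\{o_v,\gamma_0o_0,\dots,\gamma_qo_q\}\le\frac{1+o_v}2+\Bigl(\gamma_0-\frac12\Bigr)o_0-\frac12\mathbf 1[o_v=o_q]+\sum_{r=1}^q\gamma_r|o_r-o_{r-1}|.\tag{5}$$

If all the $o_r$ agree, checking the four cases gives equality. Suppose they do not. If $o_0=1$, the left side is $\gamma_0$ and the last sum is at least 1. If $o_0=0$, the left side is $\gamma_r$ for the least $r$ with $o_r=1$, and this term occurs in the last sum. This proves (5).

Multiply (5) by $\omega$ and sum over the tests. The balancing demands give a further gain of $C-s_y$ for each open level-0 lot $y$. By construction, the terms linear in the indicators cancel the setup costs exactly. Hence, for a constant $F_0$,

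$$F(O)\ge F_0+\tfrac12E(O)-\sum_{\rm tests}\ \sum_{r\ge1}\omega\gamma_r|o_r-o_{r-1}|.\tag{6}$$

If $O$ consists of all the lots of one type, then (6) is an equality and its last two terms vanish.

Now fix a parent and a child of the same type, at levels $r$ and $r-1$. For each $q\ge r$, at most three edges with second end at level $q$ have a column through this pair. Each has at most $(C/8)^{r-1}$ such columns. By (4), the total coefficient of the pair in the last sum of (6) is at most

$$432\sum_{q\ge r}12^{q-r}(8/C)^{q-r+1}\le\frac{3456}{C-96}<\frac14 .$$

Group the children of each relay lot into consecutive couples. Our parent and child are joined by a vertical and a horizontal edge through the other member of the child's couple. If exactly one of the parent and the child is open, one of these two edges is faulty. Different pairs use different edges, each of weight 1. So the last sum in (6) is at most $E(O)/4$. □

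Give a lot the *label* 1 if it is open and of type 0, or closed and of type 1. Otherwise give it the label 0. An edge is faulty exactly when its ends have different labels.

For each $\kappa$, the labels of the lots $(I,\kappa)$ form a labeling of the dyadic intervals. A *change* is an interval whose label differs from that of its parent interval.

**Lemma 3.** *The $k$ labelings together have at most $3E(O)$ changes.*

*Proof:* Call a zone *clean* if the faulty weight among its tree edges and the edges between its relay lots is less than 1. At most $E(O)$ zones are not clean. The relay lots of a zone form a connected graph. So in a clean zone they share one label, which must be the label of the zone's tree lot.

Fix $\kappa$, and list the zones of the lots $(I,\kappa)$ in time order. Left zones lie in first halves of segments, and right zones lie in second halves. If $I$ is the left half of $I'$, the left zones of $(I',\kappa)$ and $(I,\kappa)$ are therefore consecutive in the list. The same holds for a right half and the right zones.

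At a change, either one of these two zones is not clean, or a horizontal edge of level $\kappa$ between them is faulty. Over all $\kappa$, each zone is charged at most twice and each horizontal edge at most once. □

### 3.3 Choice of the Capacities

Consider $n$ labelings $\sigma_0,\dots,\sigma_{n-1}$ of the dyadic intervals by 0 and 1. Their *load* is the vector $\psi$ with $\psi_\lambda=\sum_iA_{\lambda i}\sigma_i(\lambda)$.

**Lemma 4.** *There is $\theta\in[0,1]^n$ such that $\|A\theta-\psi\|_1>k^2n$ whenever $\psi$ is the load of $n$ labelings with at most $kn/40$ changes in total.*

*Proof:* The load equals $A$ times the vector of root labels, plus one term for each change. That term is a column of $A$ restricted to a dyadic interval, with a sign.

On an interval of $2^r$ segments, every column of $H$ restricts, up to sign, to a column of the Sylvester–Hadamard matrix of order $2^r$. So the columns of $A$ have at most $2^{r+1}$ restrictions to that interval. Counting both signs and all intervals of depths $1,\dots,k$, there are at most $4kn$ possible terms. With $s=\lfloor kn/40\rfloor$, the number of loads is at most

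$$2^n\binom{4kn+s}{s}\le2^n(161e)^{kn/40}\le2^n2^{kn/4}.$$

An $\ell_1$-ball of radius $k^2n$ has volume $(2k^2n)^n/n!\le(2ek^2)^n$. The balls around all these loads therefore have total volume at most $(4ek^22^{k/4})^n$. For $k\ge64$ this is less than $2^{kn/2}$.

The first column of $H$ consists of ones, so the matrix determinant lemma gives $|\det A|=5|\det H|=5\cdot2^{kn/2}$. Hence the balls do not cover $A[0,1]^n$. □

**Theorem 4.** *$G_{\rm inv}(m,p,T)=\Omega(mT\min\{p,\log^2T\})$.*

*Proof:* Put $k=\lfloor\min\{\sqrt p/2,(\log T)/18\}\rfloor$. If $k<64$, Theorem 3 suffices. Otherwise the least admissible $M$ gives

$$T_0=576N(N+1)^22^{17k}\le2^{18k}\le T.$$

Choose the largest $M$ with $T_0\le T$. Then $T_0\ge T/2$.

*The instance.* Use one facility for the floor lots, one for each rank of tree lots, and one for the relay lots of level 0. Use two for each higher level, because the last lot of a level has a different setup cost. The holding and setup costs of each facility are then time-invariant. We have used $N+2k+2\le2k^2\le p/2$ facilities.

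The other $m'\ge m/2$ facilities are sensor facilities, with holding cost 3 and setup cost $1/2$. There are at most $p$ distinct holding costs in all.

For every sensor facility $j$ and every odd $\nu$, create a *group* consisting of the $n$ items with $i=0,\dots,n-1$. There are $m'\Lambda/16$ groups. The items of a group make their sensor lots in the same $n$ facility-period pairs, and different groups use different pairs.

Give the pair in segment $\lambda$ the capacity $(A\theta)_\lambda$, with $\theta$ from Lemma 4. All other capacities of the sensor facilities are zero. Let $\bar u$ be the total capacity of the sensor facilities. Finally, reduce every production cost at the sensor facilities by 1. These costs remain positive. We continue to write $F(O)$ and $F_0$ for costs before this reduction.

*The bound LB.* With probability $\theta_i$, let an item of index $i$ open all its lots of type 0. Otherwise let it open all its lots of type 1. Its sensor lot in segment $\lambda$ produces $A_{\lambda i}$ in the first case and nothing in the second. The expected loads equal the sensor capacities. By (1) and Lemma 2,

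$$\mathrm{LB}\le\sum_{\rm items}F_0-\bar u.\tag{7}$$

*The cost of a feasible plan.* The floor lots make the instance feasible. Take any feasible plan. For each item let $O$ be the set of relay, tree and sensor lots that it uses. The *regret* of a delivery is its extra cost, before the reduction, over the cheapest open or floor lot. Regret is nonnegative, and it is at least 1 per unit for an irregular delivery.

Let $R$ be the total regret, $E$ the total faulty weight, and $U$ the unused capacity of the sensor facilities. By Lemma 2, the plan costs at least $\sum F_0+E/4+R-(\bar u-U)$. By (7), it exceeds LB by at least

$$\Gamma=U+R+E/4 .$$

In each group choose the $\kappa$ for which its $n$ items have the fewest changes in total, and let $\psi$ be the load of these $n$ labelings. If the group has faulty weight $E'$, Lemma 3 shows that there are at most $3E'/k$ changes. By Lemma 4, either $3E'/k>kn/40$ or $\|A\theta-\psi\|_1>k^2n$. In both cases

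$$k^2n<120E'+\|A\theta-\psi\|_1 .\tag{8}$$

It remains to compare $\psi$ with actual production. Fix an item and a segment $\lambda$. Let $\xi\in[0,A_{\lambda i}]$ be the amount that its sensor lot delivers in its own period, and let $\sigma$ be the label of its lot $(\lambda,\kappa)$. Let $E''$ be the faulty weight of the edges whose relay ends all lie in this segment. Let $R''$ be the item's regret in the sensor period.

If $E''<1$, all relay lots of the segment and the sensor lot have label $\sigma$. For $\sigma=0$ this gives $\xi=0$. For $\sigma=1$ the sensor lot is open and its neighbor is closed, so Lemma 1 gives $R''\ge(A_{\lambda i}-\xi)/5$. If $E''\ge1$, we simply use $A_{\lambda i}\le5$. In every case,

$$|\xi-A_{\lambda i}\sigma|\le5E''+5R''.$$

All other production at the sensor facilities is delivered irregularly, so it totals at most $R$. Summing gives

$$\sum_{\rm groups}\|A\theta-\psi\|_1\le U+5E+6R\le20\,\Gamma .$$

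Together with (8), this yields $k^2n\cdot m'\Lambda/16\le120E+20\Gamma\le500\,\Gamma$. Since $n\Lambda=T_0\ge T/2$, we conclude that

$$\mathrm{OPT}-\mathrm{LB}\ge k^2mT/32000,\qquad\text{with }K=2^{15}.\qquad□$$

## 4. Summary and Managerial Insights

Theorems 1 and 2 give the upper bounds in the following statement. Theorems 3 and 4 give the lower bounds.

**Theorem 5.** *For all $1\le p\le m$ and $T\ge2$,*

$$G_{\rm inv}(m,p,T)=\Theta\bigl(mT\min\{p,\log^2T\}\bigr),\qquad G_{\rm var}(m,p,T)=\Theta\bigl(mT\min\{p,T\}\bigr).$$

We close with four observations.

1. The worst additive gap is proportional to the setup cost and is bounded independently of the number of items. With $p=m$ it grows quadratically in the number of facilities until $m$ reaches order $T$, or order $\log^2T$ for time-invariant holding costs. Beyond that point it grows linearly.

2. The quadratic growth comes from differences in holding costs. If each item has the same holding costs at all facilities, the gap is at most a constant number of setups per capacity constraint.

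3. The lower bounds concern the exact Lagrangean dual. They are unaffected by better step sizes, better feasibility restoration, or further valid inequalities for the uncapacitated product subproblems. Avoiding them requires a stronger relaxation.

4. These are worst-case results, and they do not predict the percentage gaps of random instances. The constants in Theorem 4 are very large, and its instances use production costs and capacities that vary over time. Theorem 1 establishes that a good feasible plan exists, but gives no efficient algorithm for finding it.

## References

Alon, N., G. Brightwell, H.A. Kierstead, A.V. Kostochka and P. Winkler (2006), "Dominating Sets in k-Majority Tournaments," *Journal of Combinatorial Theory B*, 96, 374–387.

Aubin, J.-P. and I. Ekeland (1976), "Estimates of the Duality Gap in Nonconvex Optimization," *Mathematics of Operations Research*, 1, 225–245.

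Bi, Y. and A. Tang (2016), "Refined Shapley-Folkman Lemma and Its Application in Duality Gap Estimation," arXiv:1610.05416.

Bitran, G.R., T.L. Magnanti and H.H. Yanasse (1984), "Approximation Methods for the Uncapacitated Dynamic Lot Size Problem," *Management Science*, 30, 1121–1140.

Bitran, G.R. and H. Matsuo (1986), "The Multi-Item Capacitated Lot Size Problem: Error Bounds of Manne's Formulations," *Management Science*, 32, 350–359.

Cunha, J.O., H.H. Kramer and R.A. Melo (2020), "On the Computational Complexity of Uncapacitated Multi-Plant Lot-Sizing Problems," arXiv:2003.04438.

Dey, S.S. and J. Xu (2026), "Asymptotically Strong Dual of Smooth Nonconvex Problems: A Smooth Shapley–Folkman Perspective," arXiv:2601.19003.

Dyson, F.J. (1969), "Existence of a Phase-Transition in a One-Dimensional Ising Ferromagnet," *Communications in Mathematical Physics*, 12, 91–107.

Guignard, M. and S. Kim (1987), "Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds," *Mathematical Programming*, 39, 215–228.

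Haussler, D. and E. Welzl (1987), "ε-Nets and Simplex Range Queries," *Discrete and Computational Geometry*, 2, 127–151.

Lovász, L., J. Spencer and K. Vesztergombi (1986), "Discrepancy of Set-Systems and Matrices," *European Journal of Combinatorics*, 7, 151–160.

Manne, A.S. (1958), "Programming of Economic Lot Sizes," *Management Science*, 4, 115–135.

Marcus, A.W., D.A. Spielman and N. Srivastava (2018), "Interlacing Families IV: Bipartite Ramanujan Graphs of All Sizes," *SIAM Journal on Computing*, 47, 2488–2509.

Mas-Colell, A. (1974), "A Note on a Theorem of F. Browder," *Mathematical Programming*, 6, 229–233.

Udell, M. and S. Boyd (2016), "Bounding Duality Gap for Separable Problems with Linear Constraints," *Computational Optimization and Applications*, 64, 355–378.

Wu, S.D. and H. Golbasi (1998), "A Multicommodity Flow Model for Manufacturing Planning over Alternative Facilities," IMSE Technical Report 98T-004, Lehigh University.

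Wu, S.D. and H. Golbasi (2004), "Multi-Item, Multi-Facility Supply Chain Planning: Models, Complexities, and Algorithms," *Computational Optimization and Applications*, 28, 325–356.
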